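# Balanced Anatomy: Accurate Counts Against Informed Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Anatomy publishes a table by dividing it into $l$-diverse groups and listing the quasi-identifiers and sensitive values of each group separately. We study how accurately such a release can answer count queries, and whether that accuracy must expose individuals.

Fix $l$ and the sensitive domain. Suppose that the $n$ sensitive values are drawn independently from distributions known to the publisher, each giving every value probability at most $1/(l+1)$. For any workload of $m$ predicates, and $n$ above a polylogarithmic threshold, we compute in polynomial time an $l$-diverse anatomy whose standard estimates have error $O(\gamma\,\varepsilon^{-4}\log^2(nm/\varepsilon))$ with high probability. Here $\gamma$ is the factorization norm of the workload. For all range queries in a fixed dimension, the error is polylogarithmic in $n$.

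With high probability, an adversary who knows the algorithm and the true distributions has confidence at most $(1+\varepsilon)/l$ about every individual outside one group of size $O(\varepsilon^{-4}\log^2(nm/\varepsilon))$. Under a further frequency condition, that group is protected too.

The dependence on $\gamma$ is optimal up to logarithms, in the worst case over restrictions of the workload. The hidden constant can be exponential in $l$, and we show that this is unavoidable. A second algorithm needs no data model and comes within an additive $O(\gamma\log(nm))$ of the best anatomy with groups of size $l$, but has only the original privacy guarantee of anatomy.

## 1 Introduction

Suppose that a clinic wants to release Table 1, in which *Age* is a quasi-identifier (QI) and *Disease* is sensitive. The *anatomy* technique of Xiao and Tao [28] partitions the tuples into groups such that no disease accounts for more than $1/l$ of a group. It publishes each tuple's QI values and group, together with each group's diseases. An analyst answers a count query by spreading the diseases of every group evenly over its members.

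| tuple | Age | Disease | group in $P_1$ | group in $P_2$ |
|---|---|---|---|---|
| 1 | 25 | flu | 1 | 1 |
| 2 | 25 | asthma | 1 | 2 |
| 3 | 25 | ulcer | 2 | 3 |
| 4 | 65 | flu | 2 | 3 |
| 5 | 65 | asthma | 3 | 1 |
| 6 | 65 | ulcer | 3 | 2 |

*Table 1: Microdata and two 2-diverse partitions*

Anatomy is meant to preserve both privacy and correlation, but the guarantees in [28] leave both goals unsettled. The utility theorems concern a reconstruction error that is the same for all partitions into groups of $l$ distinct values, however well or badly they answer queries. Optimizing for a workload is left as an open problem. The privacy theorem assumes an adversary who treats the values in a group as equally likely. That assumption can fail when the adversary knows the algorithm [24] or learns the correlations in the data [11].

### 1.1 Defects of Locality in Data Analysis

The usual way to improve accuracy is to give the groups small bounding rectangles. Only a group that is split by a query contributes error, and small groups are split less often.

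This reasoning has a polynomial barrier. Place $n$ tuples on a $d$-dimensional grid, with $d\ge2$, and form groups of size $l$. Each group is split by one of fewer than $dn^{1/d}$ axis-parallel hyperplanes. Hence some range query splits at least $n^{1-1/d}/(ld)$ groups. If these groups contribute independent unbiased errors, the total is still of the order of the square root of this number.

Locality can also favor the wrong partition. In Table 1, $P_1$ has the least total extent among partitions into pairs. It estimates the number of 25-year-olds with an ulcer as $1/2$, while the true answer is $1$. In $P_2$, every group spans the entire age range, yet every count query is answered exactly, because the errors of the groups cancel.

### 1.2 Rationale of Balanced Anatomy

We arrange this cancellation for a whole workload at once. Each tuple first receives a *list* of $l$ values that contains its true value. Tuples with the same list are later assembled into groups. The lists are chosen one at a time, with a slight bias toward those that reduce the error accumulated so far.

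There are two difficulties. First, the algorithm controls only the $l-1$ decoys in a list, while the true value keeps adding error. We show that even the choice of which one of $l+1$ values to omit gives a restoring force in every direction in which error can enter.

Second, the bias leaks information, since later lists depend on earlier true values. We therefore steer by a noisy version of the accumulated error. Independent noise would build up to order $\sqrt n$. Our noise is correlated so that it hides each tuple but nearly cancels on every query.

### 1.3 Contributions

In this summary, $l$ and the domain size $\lambda$ are fixed, and algorithmic guarantees hold with high probability. A data model is *spread* if the sensitive values are independent and no value has probability above $1/(l+1)$ for any individual. These probabilities may depend on the QI values in any way.

- For a known spread model and sufficiently large $n$, algorithm *Balance* has error $O(\gamma\varepsilon^{-4}\log^2(nm/\varepsilon))$ on any workload (Theorem 1). For all range queries, with $d$ and $\varepsilon$ fixed, this is $O(\log^{d+2}n)$.
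- The same release limits an adversary who knows the algorithm and the model to confidence $(1+\varepsilon)/l$. This holds even if the adversary also knows every value outside the victim's group. It covers everyone outside one small group, and everyone under a frequency condition (Theorem 2).
- For any table that can be partitioned into groups of $l$ distinct values, algorithm *Balance\** is within an additive $O(\gamma\log(nm))$ of the best such partition (Theorem 3). It does not have the stronger privacy guarantee.
- Every workload has a restriction on which every $l$-diverse anatomy has error $\Omega(\gamma/\log 2m)$ (Theorem 4). Our bounds also contain a term that grows with $\binom{\lambda}{l}$. For fixed $l$ and growing $\lambda$, error $\Omega(\lambda^{l-1})$ can be unavoidable (Theorem 5).

Section 2 reviews earlier work, and Section 3 states the problem. Section 4 develops the feedback rule, which Section 5 turns into the main algorithm. Section 6 removes the data model. Section 7 gives lower bounds, and Section 8 concludes. The proofs are in the appendix.

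## 2 Related Work

### 2.1 Utility of $l$-Diverse Publication

The $l$-diversity principle is due to Machanavajjhala et al. [16]. Approximation algorithms are known for the number of suppressed entries [30] and for the largest group radius [15]. These objectives measure locality rather than query error. Workload-aware anonymization was introduced, with heuristic algorithms, by LeFevre et al. [13]. Collecting tuples by the set of values in their group, as we do, appears in the work on $m$-invariance [27].

We know of no earlier polylogarithmic bound on the error of anatomy's estimates for multidimensional range queries, even without an informed adversary.

### 2.2 Informed Adversaries

The minimality attack [24] exploits knowledge of how the groups were chosen. Transparent $l$-diversity [29] prevents such attacks when the adversary initially regards all tables as equally likely. Kifer's de Finetti attack [11] drops that assumption and learns the correlations from the release itself. We give the adversary the true correlations at the outset.

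A publisher who knows the underlying distribution is also assumed in [20, 25]. The former studies diversity under linkage of several releases, and the latter protects against distribution-based background knowledge. Releasing a random subset that contains the true value is studied in [22]. When tuples are randomized independently, as in randomized response [23], large counts have error of order $\sqrt n$.

### 2.3 Statistical Databases and Discrepancy

Differential privacy [7] permits polylogarithmic error for range queries [26]. Its optimal error is closely tied to discrepancy and to the factorization norm [8, 17, 18, 19]. Its privacy guarantee is stronger than ours and needs no data model, but the released numbers are perturbed. In an anatomy, every published statement is true. Our results show that the factorization norm also governs this truthful format.

We use several existing ideas. A sampling bias that is linear in the accumulated error is the self-balancing walk of Alweiss, Liu and Sawhney [1]. Reducing discrepancy with limited control over random arrivals appears in online thinning [6]. Correlated Gaussian noise is the basis of the matrix mechanism [14] and its adaptive version [3]. Letting each decision depend on one person's data and a shared noisy signal is the billboard technique [10], and noisy counters have recently been used for private discrepancy minimization [5]. Our first lower bound follows the spectral method of [17, 19], which descends from reconstruction attacks [4].

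The new steps are the analysis of a partially controlled walk under correlated noise, the inequality showing that decoys give enough control, and an assembly into exactly $l$-diverse groups that preserves the posterior bound.

## 3 Formalization

### 3.1 Concepts and Error Metric

The microtable has tuples $1,\dots,n$ with public QI values and sensitive values $x_1,\dots,x_n\in[\lambda]$. We assume $\lambda>l\ge2$ and $n\ge2$. A set of tuples is *$l$-diverse* if no value occurs in more than a $1/l$ fraction of it. A group is *regular* if it consists of $l$ tuples with distinct values.

A *workload* $\mathcal R$ is a family of $m$ subsets of $[n]$, not all empty. Each subset consists of the tuples that satisfy some QI predicate. A count query is a pair $(R,V)$ with $R\in\mathcal R$ and $V\subseteq[\lambda]$. For a vector $w$, write $w(V)=\sum_{v\in V}w(v)$. Let $e_v$ be a standard basis vector and $u_S$ the uniform distribution on a set $S$.

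**Definition 1 (Error).** Given a partition $P$, let $B_i$ be the distribution of sensitive values in the group of tuple $i$. Then
$$\operatorname{err}(P)=\max_{R\in\mathcal R,\ V\subseteq[\lambda]}\Big|\sum_{i\in R}(e_{x_i}-B_i)(V)\Big|.\tag{1}$$

The estimate $\sum_{i\in R}B_i(V)$ is exactly the one used in [28].

**Definition 2 (Factorization norm).** The number $\gamma=\gamma_2(\mathcal R)$ is the least for which there are vectors $a_i$ and $b_R$ satisfying
$$\langle b_R,a_i\rangle=\mathbf 1[i\in R],\qquad \|a_i\|\le1,\qquad\|b_R\|\le\gamma .$$

Norms are Euclidean unless marked otherwise. A near-optimal factorization can be found by semidefinite programming [17]. We take one as given; the upper bounds hold for any factorization, with $\gamma$ replaced by its value.

For all range queries in a fixed dimension $d$, we have $m=O(n^{2d})$ and $\gamma=O(\log^dn)$. Indeed, in rank space each tuple lies in $O(\log^dn)$ dyadic boxes, and each range is a disjoint union of $O(\log^dn)$ of them.

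| Symbol | Meaning |
|---|---|
| $k$ | $l+1$ |
| list $S$ | a set of $l$ sensitive values |
| palette $L$ | a set of $k$ sensitive values |
| $K$ | the number $\binom{\lambda}{l}$ of lists |
| $\varepsilon$ | the privacy parameter, in $(0,1]$ |
| $\Lambda$ | $10\ln(nmK/\varepsilon)$ |
| $n_S$ | the number of tuples with list $S$ |
| $c(S,v)$ | the number of tuples with list $S$ and true value $v$ |

*Table 2: Notation*

### 3.2 Data Model and Adversary

**Definition 3 (Spread model).** A spread model consists of distributions $p_1,\dots,p_n$ on $[\lambda]$ with $p_i(v)\le1/k$ for all $i$ and $v$. The values $x_i\sim p_i$ are independent.

Some condition of this kind is needed. If $p_i(v)>1/l$, the adversary's confidence exceeds $1/l$ before anything is published. If probabilities equal to $1/l$ are allowed, the table may well have no $l$-diverse partition.

**Definition 4 (Informed adversary).** An informed adversary knows the QI values, the model, the workload and the algorithm, but not the algorithm's random choices. For a victim $i$, the adversary's *view* $W$ is either the published tables, or those tables together with all sensitive values outside the group of $i$. The adversary's *confidence* is $\max_v\Pr[x_i=v\mid W]$.

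For a member of a regular group, the confidence is always at least $1/l$.

## 4 Preserving Correlation by Feedback

### 4.1 A Partially Controlled Walk

Consider a process with $n$ steps. Step $t$ has a finite set $\Omega_t$ of pairs $(v,S)$, where $v$ is an *input* and $S$ an *option*. It also has a base distribution $\nu_t$ with support $\Omega_t$, and vectors $\phi_t(v,S)$ of norm at most $1$ with mean zero under $\nu_t$. With expectations taken under $\nu_t$, define
$$\psi_t=\phi_t-\mathbb E[\phi_t\mid v],\qquad C_t=\mathbb E\,\phi_t\phi_t^{\top},\qquad M_t=\mathbb E\,\psi_t\psi_t^{\top}.$$
Thus $C_t$ measures all the variation in a step, and $M_t$ measures the part due to the choice of option.

The inputs $x_t$ are independent, and $x_t$ follows the first marginal of $\nu_t$. The noise vectors $\zeta_1,\dots,\zeta_n$ are jointly Gaussian, centered, and independent of the inputs. They may be zero.

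Fix parameters $\eta\in(0,1]$ and $\tau$, and let $F_0=0$. Step $t$ *overflows* if $|\langle F_{t-1},\psi_t(v,S)\rangle|>\eta\tau$ for some $(v,S)\in\Omega_t$. This test does not depend on $x_t$. The process draws option $S_t=S$ with probability
$$q_t(S\mid x_t,F_{t-1})=\begin{cases}\nu_t(S\mid x_t)&\text{on overflow,}\\ \nu_t(S\mid x_t)\big(1-\langle F_{t-1},\psi_t(x_t,S)\rangle/\tau\big)&\text{otherwise.}\end{cases}\tag{2}$$
These probabilities sum to $1$ because $\mathbb E[\psi_t\mid v]=0$. The process then sets $F_t=F_{t-1}+\phi_t(x_t,S_t)+\zeta_t$.

**Lemma 1.** Suppose that $\kappa\ge1$ and $\rho\ge0$ satisfy the following two conditions:

1. $C_t\preceq\kappa M_t$ for all $t$.
2. $\operatorname{Var}\big(\sum_t\langle\theta_t,\zeta_t\rangle\big)\le\rho\sum_t\theta_t^\top M_t\theta_t$ for all fixed vectors $\theta_1,\dots,\theta_n$.

Let $\tau=(32\kappa+8\rho)\Lambda/\eta^2$, and let $U$ be a fixed finite set of vectors. Except with probability $2(|U|+\sum_t|\Omega_t|)e^{-\Lambda}$, no step overflows and
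$$|\langle u,F_n\rangle|\le\tfrac12\eta\tau\|u\|\qquad\text{for all }u\in U.$$

### 4.2 The Power of One Omitted Value

Let $L$ be a palette, and let $(v,S)$ be uniform over the $kl$ pairs with $v\in S\subset L$ and $|S|=l$. Given $v$, the only choice is which other value of $L$ to omit. The next lemma shows that this choice controls a $1/l^2$ share of the variance of any error function.

**Lemma 2.** If a real function $f(v,S)$ satisfies $\mathbb E[f\mid S]=0$, then
$$\mathbb Ef^2\le l^2\,\mathbb E\big(f-\mathbb E[f\mid v]\big)^2 .$$

## 5 A Nearly Optimal Private Algorithm

### 5.1 The Algorithm

*Balance* has parameters $\eta\in(0,1/2]$ and $\sigma\ge0$, which govern the bias and the noise. Define
$$\tau=\frac{(32l^2+8\sigma^2kl^3)\Lambda}{\eta^2},\qquad \Delta=\sqrt2\Big(\frac{\eta\tau}{2}+\sigma\sqrt{2\Lambda}\Big),$$
$$\alpha=\frac{4klK\Delta}{n},\qquad \Gamma=4klK\Delta+lK\Big(\frac\Delta\eta+1\Big).$$
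We assume $n\ge\Gamma$, so that $\alpha\le1$. The algorithm has three phases, summarized in Figure 1.

**Palette selection.** The vertices of the polytope of distributions bounded by $1/k$ are the uniform distributions on palettes. Hence we can compute a convex decomposition $p_i=\sum_Lw_i(L)u_L$ with at most $\lambda$ terms. We use the same decomposition for equal distributions.

Tuple $i$ draws a palette $L_i\ni x_i$ with probability $w_i(L_i)/(kp_i(x_i))$. Then $\Pr[L_i=L,\,x_i=v]=w_i(L)/k$ for every $v\in L$. Given all the palettes, the values $x_i$ are therefore independent and uniform on their palettes.

**List selection.** Let $\Omega_t$ be the set of $kl$ pairs $(v,S)$ with $v\in S\subset L_t$ and $|S|=l$. Let $\nu_t$ be uniform on $\Omega_t$, and put
$$\phi_t(v,S)=\tfrac1{\sqrt2}\big(a_t\otimes(e_v-u_S),\ \ e_S\otimes(e_v-u_S)\big).\tag{3}$$
Here $e_S$ is a basis vector indexed by the list $S$. The first component records query error. The second records the imbalance of true values among tuples with the same list.

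Let $\Phi_t$ be the matrix whose columns are the vectors $\phi_t(v,S)$. Put $\Phi=[\Phi_1\cdots\Phi_n]$ and $H=I+\Phi^\top\Phi$. Draw
$$Z=(Z_1,\dots,Z_n)\sim\mathcal N(0,\sigma^2H^{-1}),$$
and run the walk of Section 4.1 with $\zeta_t=\Phi_tZ_t$.

The following properties hold with high probability, as quantified in the appendix.

**Property 1.** For every $R\in\mathcal R$ and every value $v$,
$$\Big|\sum_{i\in R}(e_{x_i}-u_{S_i})(v)\Big|\le\gamma\Delta.$$
Moreover, $|c(S,v)-n_S/l|\le\Delta$ for every list $S$ and every $v\in S$.

**Property 2.** Every value is absent from at least $n/(4k)$ of the lists $S_1,\dots,S_n$.

**Group creation.** For each list $S$, we form
$$N_S=\max\big\{0,\ \lfloor(1-\alpha)n_S/l-\Delta/\eta\rfloor\big\}\tag{4}$$
regular groups with value set $S$. All remaining tuples form a single group, the *pool*. Holding back a fraction $\alpha$ makes the pool $l$-diverse. Holding back $\Delta/\eta$ further groups serves to protect the members of the pool.

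```
Algorithm Balance
 1. for each tuple i, draw a palette L_i containing x_i
 2. draw Z; set F_0 = 0
 3. for t = 1 to n
 4.     draw the list S_t by Equation 2
 5.     F_t = F_{t-1} + φ_t(x_t, S_t) + Φ_t Z_t
 6. for each list S
 7.     compute N_S by Equation 4
 8.     for each v in S
 9.         if c(S,v) < N_S, abort
10.         draw a uniformly random sequence of N_S distinct
            tuples that have list S and value v
11.         put the j-th tuple of the sequence in group (S,j)
12. put all other tuples in the pool
13. if the pool is not l-diverse, abort
14. publish the anatomized tables of this partition
```
*Figure 1: The balancing algorithm*

The noise affects only the choice of groups and never alters a published value. With exact real arithmetic and Gaussian sampling, the running time is polynomial in $n$, $m$ and $K$.

### 5.2 Analysis

All probabilities below are over both the data and the algorithm.

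**Theorem 1 (Accuracy).** Let the table follow a spread model given to *Balance*, and let $n\ge\Gamma$. With probability at least $1-1/n$, the algorithm outputs an $l$-diverse partition $P$ in which the pool has at most $\Gamma$ tuples, all other groups are regular, and
$$\operatorname{err}(P)\le\tfrac12\lambda\gamma\Delta+\Gamma .$$

For privacy, we choose
$$\eta=\varepsilon/40,\qquad\sigma=\sqrt\Lambda/\eta.\tag{5}$$
This gives $\Delta=O(l^4\Lambda^2/\varepsilon^3)$ and $\Gamma=O(l^6K\Lambda^2/\varepsilon^4)$, with absolute constants.

**Theorem 2 (Privacy).** Assume the hypotheses of Theorem 1 and the parameters (5). With probability at least $1-1/n$, the conclusions of Theorem 1 hold and an informed adversary has confidence at most $(1+\varepsilon)/l$ about every individual outside the pool, under either view.

The bound also covers every member of the pool if each palette $L$ that occurs in the decompositions satisfies
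$$\sum_iw_i(L)\ge8kl\Delta/\eta.\tag{6}$$

For example, suppose that the population consists of fixed strata, each with its own distribution and a constant share of the tuples. If $\varepsilon$ is fixed and $m$ is polynomial in $n$, then (6) holds for large $n$.

Without some frequency condition, exceptions are unavoidable. If only one individual can have a certain value, every anatomy reveals whether that individual has it.

A confidence bound of exactly $1/l$ is obtained by running *Balance* with $l+1$ in place of $l$ and $\varepsilon=1/l$. This requires $p_i(v)\le1/(l+2)$.

**Corollary 1.** Fix $d$, $l$, $\lambda$ and $\varepsilon$. For every placement of sufficiently many tuples in $d$ dimensions and every known spread model, with probability at least $1-1/n$, *Balance* answers all range count queries with error $O(\log^{d+2}n)$ and has the privacy guarantee of Theorem 2.

Theorem 2 concerns the posterior of each individual. It does not say that all tables consistent with the release are equally likely, since the accuracy of the answers is itself information about the table.

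## 6 Anatomizing Without a Model

Now let the table be any $l$-diverse table with $l\mid n$. Algorithm *Anatomize* of [28] partitions every such table into regular groups. Let OPT be the least error of a partition into regular groups. Computing such a partition is the workload-aware problem of [28], restricted to the partitions with minimum reconstruction error. In this section, $\Lambda$ is taken with $\varepsilon=1$.

Algorithm *Balance\** first solves the following linear program. Its variables are $z_S$ and $y_{iS}\ge0$, the latter only for $S\ni x_i$.
$$\begin{aligned}\text{minimize}\quad&\max_{R\in\mathcal R}\ \tfrac12\Big\|\sum_{i\in R}\sum_Sy_{iS}(e_{x_i}-u_S)\Big\|_1\\ \text{subject to}\quad&\sum_Sy_{iS}=1\quad\text{for all }i,\\&\sum_{i:\,x_i=v}y_{iS}=z_S\quad\text{for all }S\text{ and }v\in S.\end{aligned}$$

It then runs the walk of Section 4.1 with deterministic inputs, no noise, $\eta=1$ and $\tau=32\Lambda$. The base probability of option $S$ at step $t$ is $y_{tS}$, and
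$$\phi_t=(g_t-\mathbb Eg_t)/3,\qquad\text{where } g_t(S)=(a_t\otimes u_S,\ e_S\otimes e_{x_t}).$$
Finally, it forms $\max\{0,\lfloor z_S-48\Lambda\rfloor\}$ regular groups from the tuples with each list $S$, and applies *Anatomize* to the rest.

**Theorem 3.** For every $l$-diverse table with $l\mid n$ and every workload, *Balance\** runs in time polynomial in $n$, $m$ and $K$. With probability at least $1-1/n$, it returns a partition $P$ into regular groups with
$$\operatorname{err}(P)\le\mathrm{OPT}+24\lambda\gamma\Lambda+lK(48\Lambda+1).$$

Theorem 1 implies that OPT is small under any spread model. The publisher therefore needs to know the model only for the stronger privacy guarantee.

**Corollary 2.** Suppose that the table follows an unknown spread model, that $l\mid n$, and that $n\ge Cl^4K\Lambda$ for a sufficiently large absolute constant $C$. With probability at least $1-2/n$, *Balance\** has error $O\big(l^2\Lambda(\lambda\gamma+l^2K)\big)$. For all range queries, with $d$, $l$ and $\lambda$ fixed, this is $O(\log^{d+1}n)$.

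The output of *Balance\** is $l$-diverse, so it has the privacy guarantee of [28]. We make no claim about its resistance to an informed adversary.

## 7 Limits on the Utility of Anatomy

Our upper bounds have one term that depends on $\gamma$ and another that depends on $K$. We show that both are needed.

### 7.1 Dependence on the Workload

An *$l$-bounded scheme* assigns to each tuple a distribution $B_i$ with entries at most $1/l$. Its error is defined by (1). Every $l$-diverse anatomy is such a scheme. So is answering by posterior expectation from any release that keeps all confidences at most $1/l$.

For $J\subseteq[n]$, the *restriction* of $\mathcal R$ to $J$ is $\{R\cap J:R\in\mathcal R\}$. It is the workload obtained by moving the tuples outside $J$ to a point that satisfies no predicate. Its factorization norm is at most $\gamma$.

**Theorem 4.** Every workload has a restriction on which every $l$-bounded scheme has error at least
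$$\frac{\gamma}{24(1+\ln m)},$$
whatever the sensitive values are.

Thus, for fixed $l$, $\lambda$ and $\varepsilon$ and spread data, the worst error of *Balance* over the restrictions of a workload is optimal up to a factor polylogarithmic in $nm$.

**Corollary 3.** For each fixed $d$, there are placements of $n$ tuples on which every $l$-bounded scheme has range query error $\Omega(\log^{d-1}n)$.

### 7.2 Dependence on the Sensitive Domain

**Theorem 5.** Let $q\ge k$ be prime, $\lambda=k(q+1)$ and $n\ge q^l$. There are a spread model and a workload with $m\le\lambda$ and $\gamma\le\sqrt\lambda$ such that every $l$-diverse partition of every table in the model's support has error at least $q^l/(2l\lambda)$.

For fixed $l$, this bound is $\Omega(\lambda^{l-1})=\Omega(K/\lambda)$. It is a cost of requiring groups. By Property 1, the lists alone form an $l$-bounded scheme with error at most $\lambda\gamma\Delta/2$, which depends on $K$ only through its logarithm.

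## 8 Conclusions

For spread data over a fixed sensitive domain, the worst-case accuracy of anatomy is determined up to logarithms by the factorization norm of the workload. This accuracy comes from making the errors of the groups cancel. When the publisher knows the data model, it is compatible with confidence close to $1/l$ against an adversary who knows both the model and the algorithm.

The results are theoretical, and we report no experiments. The bounds are not informative for parameters as large as $\lambda=50$ and $l=10$, and Theorem 5 shows that some of this growth is inherent. It remains open to protect against informed adversaries using an estimated model, to handle dependence between individuals, and to close the logarithmic gaps.

## Appendix

Put $\delta=nmK^2e^{-\Lambda}$, and note that $\delta\le\varepsilon/(n^9K^8)$ and $K\ge\lambda\ge k\ge3$. We use three standard facts.

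- A centered Gaussian of variance at most $s^2$ exceeds $s\sqrt{2\Lambda}$ in absolute value with probability at most $2e^{-\Lambda}$ [2].
- Suppose that each event in a sequence has a fixed lower bound on its probability given the past, and that these bounds sum to $\mu$. Then fewer than $\mu/2$ of the events occur with probability at most $e^{-\mu/8}$. This is the Chernoff bound [9] combined with stochastic domination.
- If $w\in\mathbb R^\lambda$ has coordinate sum zero, then $\max_V|w(V)|=\frac12\|w\|_1\le\frac\lambda2\|w\|_\infty$.

**Proof of Lemma 1.** Let $I_t$ indicate that none of the steps $1,\dots,t$ overflows, with $I_0=1$. It is determined by $F_0,\dots,F_{t-1}$.

Condition on all the noise and on the history before step $t$, and suppose that $I_t=1$. The pair $(x_t,S_t)$ then has density $1-\langle F_{t-1},\psi_t\rangle/\tau\le2$ with respect to $\nu_t$. Since $\mathbb E_{\nu_t}\phi_t=0$ and $\mathbb E_{\nu_t}\phi_t\psi_t^\top=M_t$, the conditional mean of $\phi_t$ is $-M_tF_{t-1}/\tau$. The conditional second moment of $\langle\theta,\phi_t\rangle$ is at most $2\theta^\top C_t\theta\le2\kappa\,\theta^\top M_t\theta$.

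For $\|\theta\|\le1$, the inequality $e^s\le1+s+s^2$ on $[-1,1]$ therefore gives
$$\mathbb E\big[I_te^{\langle\theta,F_t\rangle}\mid\text{history},\zeta\big]\le I_{t-1}\exp\Big(\langle(I-M_t/\tau)\theta,F_{t-1}\rangle+\langle\theta,\zeta_t\rangle+2\kappa\,\theta^\top M_t\theta\Big).\tag{7}$$

Fix $t$ and $\theta$. Define deterministic vectors by $\theta_t=\theta$ and $\theta_{s-1}=(I-M_s/\tau)\theta_s$. Since $0\preceq M_s\preceq C_s\preceq I$ and $\tau\ge1$,
$$\|\theta_{s-1}\|^2\le\|\theta_s\|^2-\theta_s^\top M_s\theta_s/\tau .$$
Hence all these vectors have norm at most $1$, and $\sum_{s\le t}\theta_s^\top M_s\theta_s\le\tau\|\theta\|^2$.

Apply (7) at steps $t,t-1,\dots,1$, and then average over the Gaussian noise using the second condition. With $\beta=2\kappa+\rho/2$, we obtain
$$\mathbb E\big[I_te^{\langle\theta,F_t\rangle}\big]\le\exp(\beta\tau\|\theta\|^2).$$
For a unit vector $u$, take $\theta=\pm\eta u/(4\beta)$. Since $\tau=16\beta\Lambda/\eta^2$, Markov's inequality yields
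$$\Pr\big[I_t=1,\ |\langle u,F_t\rangle|>\eta\tau/2\big]\le2\exp\Big(-\frac{\eta^2\tau}{16\beta}\Big)=2e^{-\Lambda}.\tag{8}$$

We have $\|\psi_{t+1}(v,S)\|\le2$. So a first overflow at step $t+1$ implies the event in (8) for the direction of some $\psi_{t+1}(v,S)$. A union bound over these directions, and over $U$ at time $n$, completes the proof. ∎

**Proof of Lemma 2.** Let $g(v)=\mathbb E[f\mid v]$. Since $\mathbb Ef=0$, we have $\sum_{v\in L}g(v)=0$. If $S=L\setminus\{o\}$, it follows that $\mathbb E[g\mid S]=-g(o)/l$. The omitted value $o$ is uniform on $L$, so
$$\mathbb E\big(g-\mathbb E[g\mid S]\big)^2=(1-l^{-2})\,\mathbb Eg^2.$$
Using $\mathbb E[f\mid S]=0$ and the Cauchy–Schwarz inequality,
$$\mathbb Eg^2=\mathbb E[fg]=\mathbb E\big[f\,(g-\mathbb E[g\mid S])\big]\le\sqrt{(1-l^{-2})\,\mathbb Ef^2\,\mathbb Eg^2}.$$
Thus $\mathbb Eg^2\le(1-l^{-2})\mathbb Ef^2$. Consequently, $\mathbb E(f-g)^2=\mathbb Ef^2-\mathbb Eg^2\ge\mathbb Ef^2/l^2$. ∎

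**Proof of Property 1.** We show that the property fails with probability at most $10\delta$. Condition on the palettes.

The vectors (3) have norm at most $1$ and satisfy $\mathbb E_{\nu_t}[\phi_t\mid S]=0$. Applying Lemma 2 to $\langle\theta,\phi_t\rangle$ gives $C_t\preceq l^2M_t$. Since $H^{-1}\preceq I$ and $\Phi_t\Phi_t^\top=klC_t$,
$$\operatorname{Var}\sum_t\langle\theta_t,\Phi_tZ_t\rangle\le\sigma^2\sum_t\|\Phi_t^\top\theta_t\|^2\le\sigma^2kl^3\sum_t\theta_t^\top M_t\theta_t .$$
So Lemma 1 applies with $\kappa=l^2$ and $\rho=\sigma^2kl^3$, which gives the algorithm's value of $\tau$.

Let $U$ consist of the vectors $(b_R\otimes e_v,0)$ for all $R$ and $v$, and the vectors $(0,e_S\otimes e_v)$ for all $S$ and $v\in S$. Then $|U|\le2mK^2$.

The covariance of $\Phi Z$ is $\sigma^2\Phi(I+\Phi^\top\Phi)^{-1}\Phi^\top\preceq\sigma^2I$. Hence $|\langle u,\Phi Z\rangle|\le\sigma\sqrt{2\Lambda}\,\|u\|$ for all $u\in U$, except with probability $2|U|e^{-\Lambda}$.

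Since $\sum_t\phi_t(x_t,S_t)=F_n-\Phi Z$, we conclude that
$$\Big|\Big\langle u,\sum_t\phi_t(x_t,S_t)\Big\rangle\Big|\le\frac{\Delta}{\sqrt2}\|u\|\qquad\text{for all }u\in U,$$
except with probability $(4|U|+2nkl)e^{-\Lambda}\le10\delta$. The two kinds of vectors in $U$ give the two assertions. ∎

**Proof of Property 2.** Condition on the palettes, the noise and the earlier steps. Each list contained in $L_t$ has base probability $1/k$. Averaging over $x_t$, it is chosen with probability at least $(1-\eta)/k\ge1/(2k)$.

For any value $v$, at least one of these lists omits $v$. So fewer than $n/(4k)$ lists omit $v$ with probability at most $e^{-n/(16k)}$. This is at most $e^{-\Lambda}$, because $n\ge4klK\Delta$ and $\Delta\ge4\Lambda$. A union bound over $v$ shows that the property fails with probability at most $\delta$. ∎

**Proof of Theorem 1.** Assume Properties 1 and 2, which fail with total probability at most $11\delta\le1/n$.

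If $N_S>0$, then $N_S\le n_S/l-\Delta\le c(S,v)$ for every $v\in S$. So Line 9 does not abort.

Let $r_S=n_S-lN_S$ be the number of pool tuples with list $S$. By (4),
$$\alpha n_S\le r_S\le\alpha n_S+l(\Delta/\eta+1),\qquad r_S\ge\min\{n_S,\ l\Delta/\eta\}.\tag{9}$$
The size $r=\sum_Sr_S$ of the pool is therefore at most $\Gamma$. Among the pool tuples with list $S$, the number with value $v\in S$ is
$$c(S,v)-N_S\le r_S/l+\Delta.\tag{10}$$

By (9) and Property 2, $\sum_{S\not\ni v}r_S\ge\alpha n/(4k)=lK\Delta$. Hence the number of occurrences of $v$ in the pool is at most
$$\sum_{S\ni v}\Big(\frac{r_S}l+\Delta\Big)\le\frac{r-lK\Delta}l+K\Delta=\frac rl .$$
So the pool is $l$-diverse.

Every tuple outside the pool has $B_i=u_{S_i}$. If this held for all tuples, Property 1 would bound the error by $\lambda\gamma\Delta/2$. Each pool tuple changes any estimate by at most $1$, which adds at most $\Gamma$ in total. ∎

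**Proof of Theorem 2.** Call $Z$ *typical* if $\|HZ\|_\infty\le2\sigma\sqrt\Lambda$. Given the palettes, $HZ$ has covariance $\sigma^2H$, whose diagonal entries are at most $2\sigma^2$. So $Z$ is atypical with probability at most $2nkl\,e^{-\Lambda}\le2\delta$.

Let $G$ be the event that Properties 1 and 2 hold and $Z$ is typical. When (6) is assumed, let $G$ also require $n_S\ge l\Delta/\eta$ for every list $S$ that can be drawn.

This last requirement fails with probability at most $2\delta$. Indeed, by (6), each of the at most $K\lambda$ possible palettes is drawn at least $4kl\Delta/\eta$ times, except with probability $e^{-\Lambda}$. Given such palettes, each tuple with palette $L$ chooses a given list $S\subset L$ with conditional probability at least $1/(2k)$. Thus $n_S\ge l\Delta/\eta$ except with probability $e^{-l\Delta/(4\eta)}\le e^{-\Lambda}$. In all cases, $\Pr[\neg G]\le15\delta$.

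*Step 1: the joint density.* Let $\chi(x,S)\in\{0,1\}^{nkl}$ be the vector whose $t$-th block is the indicator of the pair $(x_t,S_t)$. Put $Y=\chi(x,S)+Z$. Then $F_t=\sum_{s\le t}\Phi_sY_s$, so the palettes and $Y$ determine every $F_t$.

Let $h$ be the density of $Z$. For fixed $x$ and $S$, the change of variable from $Z$ to $Y$ is a translation. Given the palettes, the joint density of the values, the lists, $Y$ and the labeled partition $P$ is therefore
$$f(x,S,Y,P)=k^{-n}\prod_tq_t(S_t\mid x_t,F_{t-1})\cdot h\big(Y-\chi(x,S)\big)\cdot\Pr[P\mid x,S].\tag{11}$$

*Step 2: one swap.* A *cell* is either a regular group created at Line 11, or the set of pool tuples with a given list. Let $x'$ be obtained from $x$ by exchanging the distinct values of two tuples in one cell. Keep the palettes, $S$, $Y$ and $P$ fixed, and suppose that $Z=Y-\chi(x,S)$ is typical. We compare the factors of (11).

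The two tuples have the same list, so the swap preserves all counts $c(S,v)$ and the multiset of values in every group. The abort tests depend only on these counts, and Line 10 samples uniformly. Hence $\Pr[P\mid x',S]=\Pr[P\mid x,S]$.

No $F_t$ changes, so only two of the factors $q_t$ change. Each lies in $[(1-\eta)/l,(1+\eta)/l]$. Their product is thus multiplied by at least $\big(\frac{1-\eta}{1+\eta}\big)^2\ge e^{-6\eta}$.

The argument of $h$ changes from $Z$ to $Z+\xi$, where $\xi$ has four nonzero entries, each $\pm1$. We have $|\xi^\top HZ|\le8\sigma\sqrt\Lambda$ and $\xi^\top H\xi=4+\|\Phi\xi\|^2\le20$. By (5),
$$\frac{h(Z+\xi)}{h(Z)}=\exp\Big(-\frac{\xi^\top HZ}{\sigma^2}-\frac{\xi^\top H\xi}{2\sigma^2}\Big)\ge\exp\Big(-8\eta-\frac{10\eta^2}{\Lambda}\Big)\ge e^{-9\eta}.$$
Altogether,
$$f(x,S,Y,P)\le e^{15\eta}f(x',S,Y,P).\tag{12}$$

*Step 3: the posterior in a cell.* Fix a victim $i$. Let $W'$ consist of the palettes, $S$, $Y$, $P$, all counts $c(S,v)$, and all values outside the cell of $i$. Both views of the adversary are functions of $W'$.

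Given $W'$, the only unknown is the arrangement of a known multiset on that cell. Let the cell have $s$ tuples, of which $s_w$ have value $w$. Let $\mu_w=\Pr[x_i=w\mid W']$, and let $\mu_v^\circ=\Pr[x_i=v,\ Z\text{ typical}\mid W']$.

For $w\ne v$, an arrangement with $x_i=v$ admits $s_w$ swaps that give $i$ the value $w$. An arrangement with $x_i=w$ arises from at most $s_v$ such swaps. By (12),
$$s_w\,\mu_v^\circ\le e^{15\eta}s_v\,\mu_w .$$
This also holds for $w=v$. Summing over $w$ gives $\mu_v^\circ\le e^{15\eta}s_v/s$.

In a regular group, $s_v/s\le1/l$. In a cell of the pool, under (6) and on the event $G$, inequalities (9) and (10) give $s_v/s\le(1+\eta)/l$. The ratio $s_v/s$ is determined by $W'$. So, for every victim covered by the theorem,
$$\Pr[x_i=v,\ G\mid W']\le\frac{e^{16\eta}}l=\frac{e^{0.4\varepsilon}}l\le\frac{1+\varepsilon/2}{l}.$$

*Step 4: the adversary's view.* Let $W$ be either view. The published group labels show whether $i$ is in the pool. For a covered victim, averaging the last inequality gives
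$$\max_v\Pr[x_i=v\mid W]\le\frac{1+\varepsilon/2}{l}+\Pr[\neg G\mid W].$$
By Markov's inequality, the last term exceeds $\varepsilon/(2l)$ with probability at most $30l\delta/\varepsilon$. Take a union bound over the $n$ victims and the two views, and include the event $\neg G$. The total failure probability is at most
$$15\delta\,(1+4nl/\varepsilon)\le\frac{75}{n^8K^7}\le\frac1n.\qquad∎$$

**Proof of Corollary 1.** Here $\gamma=O(\log^dn)$ and $\Lambda=O(\log n)$. Hence $\Delta$ and $\Gamma$ are $O(\log^2n)$, and $n\ge\Gamma$ for large $n$. Apply Theorem 2. ∎

**Proof of Theorem 3.** A partition into regular groups gives a feasible solution of the linear program whose objective value equals its error. So the optimum of the program is at most OPT.

We have $\|g_t\|^2\le1+1/l\le3/2$, and hence $\|\phi_t\|\le1$. The inputs are deterministic, so $C_t=M_t$. Apply Lemma 1 with $\kappa=\eta=1$, $\rho=0$, and the set $U$ from the proof of Property 1. Except with probability $6\delta\le1/n$, we have $|c(S,v)-z_S|\le48\Lambda$ for all $S$ and $v\in S$, and
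$$\Big\|\sum_{i\in R}\Big(u_{S_i}-\sum_Sy_{iS}u_S\Big)\Big\|_\infty\le48\gamma\Lambda\qquad\text{for all }R\in\mathcal R.$$

The first bound shows that the prescribed number $z'_S=\max\{0,\lfloor z_S-48\Lambda\rfloor\}$ of groups can be formed. The number of remaining tuples is $l\sum_S(z_S-z'_S)\le lK(48\Lambda+1)$. Value $v$ occurs among them $\sum_{S\ni v}(z_S-z'_S)$ times. Since $z_S\ge z'_S$, the remaining tuples form an $l$-diverse set. Their number is divisible by $l$, so *Anatomize* partitions them into regular groups.

By the second bound, the scheme $B_i=u_{S_i}$ has error at most $\mathrm{OPT}+24\lambda\gamma\Lambda$. Each remaining tuple adds at most $1$ to this. ∎

**Proof of Corollary 2.** For the analysis only, run *Balance* with the true model, $\sigma=0$ and $\eta=1/2$. Then $\Delta=O(l^2\Lambda)$ and $\Gamma=O(l^4K\Lambda)\le n$.

With probability at least $1-1/n$, Properties 1 and 2 hold. The pool is then $l$-diverse and its size is divisible by $l$, so *Anatomize* splits it into regular groups. The error bound in the proof of Theorem 1 does not depend on how the pool tuples are grouped. Hence the table is $l$-diverse and $\mathrm{OPT}\le\lambda\gamma\Delta/2+\Gamma$. Now apply Theorem 3. ∎

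**Proof of Theorem 4.** Let $Q$ be the $m\times n$ incidence matrix of the workload. We use two published results.

- *Duality* ([12]; see [17, Theorem 2.4]). The number $\gamma$ is the maximum, over probability vectors $r$ and $c$, of the sum of the singular values of $D_r^{1/2}QD_c^{1/2}$. Here $D_r$ and $D_c$ are the corresponding diagonal matrices.
- *Restricted invertibility* [21]. If $v_1,\dots,v_N\in\mathbb R^t$ satisfy $\sum_jv_jv_j^\top=I$, then at least $\lfloor t/4\rfloor$ of them can be chosen whose Gram matrix has least eigenvalue at least $t/(4N)$.

Choose $r$ and a rational $c$ such that the singular values $s_1\ge s_2\ge\cdots$ of $A=D_r^{1/2}QD_c^{1/2}$ sum to at least $0.95\gamma$. At most $m$ of them are nonzero. Comparing with the harmonic series, there is a $t$ with
$$ts_t\ge\frac{0.95\gamma}{1+\ln m}.$$

Let $\Pi$ be the $t\times m$ matrix whose $j$-th row is $s_t/s_j$ times the $j$-th left singular vector of $A$. Then $\|\Pi\|\le1$ and $(\Pi A)(\Pi A)^\top=s_t^2I$.

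Let $f_j$ be column $j$ of $\Pi D_r^{1/2}Q$. Choose $N$ such that every $Nc_j$ is an integer, and take $Nc_j$ copies of $f_j/(s_t\sqrt N)$. These $N$ vectors satisfy the hypothesis of restricted invertibility. The chosen vectors are linearly independent, so they come from distinct columns. We obtain $J\subseteq[n]$ with $|J|\ge t/8$ such that, for all real numbers $w_j$,
$$\Big\|\sum_{j\in J}w_jf_j\Big\|^2\ge\frac{ts_t^2}{4}\sum_{j\in J}w_j^2.\tag{13}$$
If $t<4$, take instead a single column with $\|f_j\|^2\ge ts_t^2$. One exists because $\sum_jc_j\|f_j\|^2=ts_t^2$.

Consider any table and any $l$-bounded scheme, and let $E$ be its error on the restriction to $J$. Choose $V\subseteq[\lambda]$ uniformly at random, and put $w_j=(e_{x_j}-B_j)(V)$. The vector $e_{x_j}-B_j$ has coordinate sum zero, so
$$\mathbb Ew_j^2=\tfrac14\|e_{x_j}-B_j\|^2\ge\tfrac14(1-1/l)^2\ge\tfrac1{16}.$$
Using $\|\Pi\|\le1$ and (13),
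$$E^2\ge\mathbb E\sum_Rr_R\Big(\sum_{j\in R\cap J}w_j\Big)^2\ge\frac{ts_t^2}{4}\cdot\frac{|J|}{16}\ge\frac{(ts_t)^2}{512}.$$
The theorem follows because $\sqrt{512}/0.95<24$. ∎

**Proof of Corollary 3.** Let $s=\lfloor n^{1/d}\rfloor$. The $s^d$ boxes anchored at a corner of the grid $[s]^d$ have factorization norm $\Theta(\log^ds)$ [17]. Apply Theorem 4 to this workload. Keep the tuples of $J$ at their grid points, and place the other $n-|J|$ tuples at $(s+1,\dots,s+1)$, which lies in none of these boxes. ∎

**Proof of Theorem 5.** The domain consists of the $kq$ pairs $(j,c)$ with $j\in\{0,\dots,l\}$ and $c\in\mathbb F_q$, together with $k$ *extra* values. For each polynomial $f$ over $\mathbb F_q$ of degree less than $l$, let
$$L_f=\{(j,f(j)):0\le j\le l\}.$$
This is the standard Reed–Solomon construction. Two distinct polynomials agree at no more than $l-1$ points, so $|L_f\cap L_g|\le l-1$ for $f\ne g$.

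Create one *special* tuple for each of the $q^l$ polynomials, with value uniform on $L_f$. All other tuples are uniform on the extra values. This model is spread.

For each value $v$, let $R_v$ be the set of special tuples $f$ with $v\notin L_f$. The columns of the incidence matrix have norm at most $\sqrt\lambda$, so $\gamma\le\sqrt\lambda$. The true answer to every query $(R_v,\{v\})$ is zero, while the estimates of these $\lambda$ queries sum to
$$\sum_f\big(1-B_f(L_f)\big).\tag{14}$$

Consider a group of an $l$-diverse partition, with value distribution $B$. If it contains exactly one special tuple $f$, then only one value of $L_f$ occurs in it. Hence $1-B(L_f)\ge1-1/l\ge1/(2l)$.

If it contains at least two special tuples, then any two of them satisfy
$$B(L_f)+B(L_g)\le1+B(L_f\cap L_g)\le2-1/l .$$
Averaging over pairs shows that the mean of $1-B(L_f)$ over the group's special tuples is again at least $1/(2l)$.

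Thus (14) is at least $q^l/(2l)$, and one of the $\lambda$ queries has error at least $q^l/(2l\lambda)$. ∎
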